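# Converse Robustness Theorems for Scalar $H_\infty$ Gaussian Process Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devonport, Seiler, and Arcak certify a feedback loop containing an $H_\infty$ Gaussian process by bounding the probability that the process violates a gain bound or an integral quadratic constraint (IQC). We ask how much a sharper test could gain, for scalar discrete-time loops with real impulse responses and a stable rational plant. First, consider any Gaussian uncertainty with continuous frequency response and a stable mean loop. If the Nyquist plot comes within $\sqrt2$ standard deviations of the critical point with probability $Q<1/4$, then a deterministic IQC certifies stability at every risk level above $2Q$. Some such margin is necessary. Second, fix the plant and consider centered Hermitian stationary processes whose expected gain is sufficiently large relative to their standard deviation. The loop is then unstable with high probability once the expected gain exceeds $\pi/2+\delta$ times the small-gain threshold. An example shows that $\pi/2$ cannot be lowered below $1.07$.

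---

A probabilistic robustness certificate replaces the event of interest, stability of the loop, by a smaller event whose probability is easier to bound. In the framework of Devonport, Seiler, and Arcak [1], the uncertainty is a Gaussian random transfer function, and the smaller event is that it satisfies a gain bound or an IQC [2]. These events are convex, whereas the set of uncertainties giving a stable loop is not. This leaves open the possibility that the certificates discard most of the available robustness.

Converse theorems in robust control, such as those of [3] and [4], address this question for worst-case analysis over a prescribed set. A Gaussian model prescribes no set. The multiplier must be chosen before the realization is drawn, and it must work at all frequencies at once for most realizations.

A separate line of research studies which values a random power series takes, and hence which gains destabilize it. Kahane [5] and Nazarov, Nishry, and Sodin [6] treat series of infinite variance, and Murai [7] treats lacunary series. Nishry and Paquette [8] prove that unbounded series with rotation-invariant coefficients have dense range. They also prove that the range is the whole plane for complex Gaussian coefficients with sufficiently regular variances. The models of [1] are bounded and have real coefficients, so these results do not locate their stability threshold.

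This paper makes three contributions. The first, in Section 2, is a converse IQC theorem for Gaussian uncertainties. Up to a margin measured in standard deviations, the best IQC loses only a constant factor in probability. The factor does not depend on the model order, the covariance, or the plant, and the theorem applies to posteriors as well as priors.

The second, in Section 3, concerns centered Hermitian stationary processes whose gain is concentrated, and it involves no margin. For a fixed plant, no valid test improves the small-gain threshold by an asymptotic factor above $\pi/2$. We assume no regularity of the coefficient variances.

The third is a pair of examples. One shows that the margin in the first result cannot be dropped. The other shows that small gain is strictly conservative for some Hermitian stationary processes, even with a static plant.

Two ideas in the proofs have earlier sources. Softmax selection leaves uniformly log-concave conditional laws, an observation we borrow from the work of Hua, Song, and Tudose on Talagrand's convexity problem [9]. Steering a series toward a target one frequency block at a time is classical for lacunary series; see [5, 7, 8].

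### Notation

We write transfer functions in the delay variable, so our $z$ is the $z^{-1}$ of [1] and stable systems are analytic in the open unit disk $\mathbb D$. The imaginary unit is $j$, a star denotes conjugation or Hermitian transpose, and $\langle u,x\rangle=\operatorname{Re}(u^*x)$. Integrals over the unit circle use normalized measure. The variables $w_n,w_n'$ are independent real $\mathcal N(0,1)$.

## 1. Preliminaries

The plant $G$ is a nonzero real-rational function with no poles in $\overline{\mathbb D}$. The uncertainty $\Delta$ is a Gaussian process with analytic realizations on $\mathbb D$, and it is conjugate symmetric: $\Delta(z^*)=\Delta(z)^*$. It is an *$H_\infty$ process* if it is almost surely bounded. The loop is *stable* if $\inf_{\mathbb D}|1-G\Delta|>0$, and $P_{\rm unst}(\Delta)$ is the probability that it is not.

**Definition 1.1.** The model is *regular* if $\Delta$ is almost surely continuous on $\overline{\mathbb D}$ and the loop with the mean $m=\mathbb E\Delta$ is stable. We then write $\sigma(\Omega)^2=\mathbb E|(\Delta-m)(e^{j\Omega})|^2$.

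For time-invariant systems, an IQC is a pointwise constraint in frequency [1].

**Definition 1.2.** An *IQC certificate* for a regular model is a continuous, conjugate-symmetric, Hermitian $2\times2$ multiplier $\Pi$ such that, at every frequency,
$$
\Pi_{22}<0,\qquad
\begin{bmatrix}G\\1\end{bmatrix}^*\Pi\begin{bmatrix}G\\1\end{bmatrix}<0,\qquad
\begin{bmatrix}1\\m\end{bmatrix}^*\Pi\begin{bmatrix}1\\m\end{bmatrix}\ge0 .
$$
Its *risk* is the probability that the last inequality fails at some frequency when $m$ is replaced by $\Delta$. The infimum of the risk over all certificates is $P_{\rm IQC}(\Delta)$.

At each frequency, the constraint describes a disk that contains $m$ and misses $1/G$. If a realization satisfies it, so does every point of the segment from $m$ to that realization, and the argument principle gives stability. Hence $P_{\rm unst}\le P_{\rm IQC}$.

**Definition 1.3.** A centered *Hermitian stationary* uncertainty is a series
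$$
\Delta(z)=\sum_{n\ge0}a_nw_nz^n,\qquad a_n\ge0,\qquad 0<\sigma^2:=\sum_n a_n^2<\infty. \tag{1}
$$
Its *expected gain* is $\mu=\mathbb E\|\Delta\|_\infty\in(0,\infty]$.

This class contains the priors of [1], for which $(a_n)$ is summable.

## 2. A Converse Theorem for IQC Certificates

For $r>0$, define the *near-miss probability*
$$
Q_r=\mathbb P\Big(|1-(G\Delta)(e^{j\Omega})|\le r\,|G(e^{j\Omega})|\,\sigma(\Omega)\ \text{ for some }\Omega\Big).
$$
This is the probability that the Nyquist plot comes within $r$ standard deviations of the critical point. The following result is proved in Section 5.

**Theorem 2.1.** For every regular model and every $r>0$,
$$
\min\{P_{\rm IQC}(\Delta),\tfrac12\}\le C_rQ_r,\qquad
C_r=\begin{cases}r^2/(r^2-1),&r\ge\sqrt2,\\ 30/r^2,&r<\sqrt2.\end{cases}
$$

Avoiding a small neighborhood of the critical point places no restriction on which side the Nyquist plot passes. The theorem says that a side can nevertheless be assigned in advance at every frequency. The cost does not grow with the number of effectively independent frequencies.

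A small deterministic change in the mean turns near misses into instability.

**Corollary 2.2.** For a regular model with $\bar\sigma=\max_\Omega\sigma(\Omega)>0$, and for $r'>r>0$,
$$
\min\{P_{\rm IQC}(\Delta),\tfrac12\}\le C_r\liminf_{n\to\infty}P_{\rm unst}(\Delta+r'\bar\sigma z^n).
$$

*Proof.* Fix a realization in the near-miss event and let $X=1-G\Delta$. If $X\equiv0$, then $X-r'\bar\sigma Gz^n$ vanishes at $0$. Otherwise $X$ vanishes on no arc, so some $|\zeta|=1$ has $0<|X(\zeta)|<r'\bar\sigma|G(\zeta)|$.

Substitute $z=\zeta e^{s/n}$. Then $X-r'\bar\sigma Gz^n$ converges locally uniformly on $\operatorname{Re}s<0$ to $X(\zeta)-r'\bar\sigma G(\zeta)e^s$, which has a zero there. By Hurwitz's theorem, the perturbed loop is unstable for all large $n$. Fatou's lemma and Theorem 2.1 finish the proof. ∎

For instance, suppose any method guarantees risk $\epsilon<1/4$, and its guarantee survives errors of norm $1.5\bar\sigma$ in the mean. Then $P_{\rm IQC}\le2\epsilon$.

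**Example 2.3 (A margin is necessary).** Let $G=1$, $\xi=w_1+jw_2$, and
$$
\Delta(z)=\xi\big(1-(1+jz)^\epsilon\big)+\xi^*\big(1-(1-jz)^\epsilon\big).
$$
This model is regular. Each function $1-(1\pm jz)^\epsilon$ stays within $O(\epsilon)$ of $[0,1]$, and at every $z\in\overline{\mathbb D}$ at least one of the two is $O(\epsilon)$. The range of $\Delta$ therefore lies within $O(\epsilon|\xi|)$ of $[0,\xi]\cup[0,\xi^*]$. Hence $P_{\rm unst}\to0$ as $\epsilon\to0$.

On the other hand, $\Delta(j)=\xi+O(\epsilon)\xi^*$. Any disk missing $1$ lies in a half-plane $\{x:\langle v,x\rangle<1\}$ with $|v|=1$. Thus $\liminf P_{\rm IQC}\ge\mathbb P(w_1\ge1)>0.15$.

## 3. Small-Gain Certificates for Hermitian Stationary Processes

The gain of (1) fluctuates by $O(\sigma)$ around $\mu$. When $\mu/\sigma$ is large, the small-gain test therefore succeeds with high probability for $\|G\|_\infty\mu\le1-\delta$, and fails with high probability for $\|G\|_\infty\mu\ge1+\delta$. The next result, also proved in Section 5, limits how far any other test can go.

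**Theorem 3.1.** For every plant $G$ and every $\delta_0\in(0,1)$ there is $K<\infty$ with the following property. If $\Delta$ has the form (1) and
$$
\mu\ge K\sigma,\qquad \|G\|_\infty\,\mu\ge\frac\pi2+\delta_0,
$$
then $1-G\Delta$ has a zero in $\mathbb D$ with probability at least $1-\delta_0$. The value $\mu=\infty$ is allowed.

The case $\mu=\infty$ shows that the $H_\infty$ property is necessary within this class.

**Corollary 3.2.** If (1) is not an $H_\infty$ process, then for each plant $G$, however small its gain, $1-G\Delta$ almost surely has a zero in $\mathbb D$.

Although (1) has the same variance at every frequency, its range need not be round. As a result, small gain can lose a fixed factor.

**Example 3.3 (Paired harmonics).** For $L\ge3$ let
$$
f_L(z)=\frac1L\sum_{l=1}^L\big(w_lz^{L^l}+w_l'z^{2L^l}\big),
$$
which has variance $2/L$. Put
$$
h_c=\mathbb E\max_t(w_1\cos t+w_1'\cos2t),\qquad h_s=\mathbb E\max_t(w_1\sin t+w_1'\sin2t).
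$$
By the law of large numbers, $\sup_{\mathbb D}\operatorname{Re}f_L\le h_c+o(1)$ in probability. Given angles $t_1,\dots,t_L$, successive corrections of size at most $\pi L^{-l}$ produce a $t$ with $L^lt=t_l+O(1/L)$ modulo $2\pi$ for every $l$. Hence $\mathbb E\|f_L\|_\infty\ge h_s-O(1/L)$.

By Cauchy's perimeter formula, $h_c$ and $h_s$ are the same multiple of the perimeters of the convex hulls of the curves $(\cos t,\cos2t)$ and $(\sin t,\sin2t)$. The first hull is a parabolic segment, with perimeter
$$
2+\sqrt{17}+\tfrac14\log(4+\sqrt{17})<6.65.
$$
The second contains the convex polygon with vertices $(\pm1/\sqrt2,\pm1)$, $(\pm\sqrt3/2,\pm\sqrt3/2)$, $(\pm1,0)$, whose perimeter exceeds $7.16$. So $h_s/h_c>1.076$.

Take $G=1$, and let $\Delta$ be the positive multiple of $f_L$ with $\mu=1.07$. Then $\mu/\sigma\to\infty$. With probability tending to one, $\|\Delta\|_\infty>1$ while $\sup_{\mathbb D}\operatorname{Re}\Delta<1$. The small-gain test fails, but a half-plane constraint shows that the loop is stable. The constant $\pi/2$ in Theorem 3.1 therefore cannot be lowered below $1.07$.

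## 4. Conclusion

For regular scalar models, the IQC certificates of [1] leave little room for improvement once the multiplier is optimized and a margin of order one standard deviation is allowed. This statement concerns the true probability of violating the IQC, rather than the upcrossing bound used in [1] to estimate it. For Hermitian stationary priors with concentrated gain, the worst-case conservatism of small gain lies between $1.07$ and $\pi/2$.

We have not determined that constant, and our proof gives no practical value of $K$. We also leave open whether IQCs attain the exact asymptotic stability threshold of Hermitian stationary priors without a margin.

## 5. Proofs of Main Results

We use the following standard facts. A *Gaussian polynomial* is a finite sum of the form (1), and its variance is $\sum a_n^2$.

- **(F1)** A probability density on $\mathbb R^n$ equal to a log-concave function times the standard Gaussian density has covariance at most $I$, and its linear images are log-concave [10].
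- **(F2)** A log-concave density on $\mathbb R^n$ is at most $e^n$ times its value at its barycenter [11].
- **(F3)** An $s$-Lipschitz function of independent standard Gaussians deviates by $x$ or more from its median, on a given side, with probability at most $e^{-x^2/2s^2}$. The same holds for the mean [12].
- **(F4)** A complex Gaussian $Y$, with any mean and complementary covariance, satisfies $\mathbb P(|Y|\le x)\le Cx/(\mathbb E|Y|^2)^{1/2}$. This follows from the density of whichever real coordinate has the larger second moment.
- **(F5)** Deleting terms of (1) does not increase its expected gain, by Jensen's inequality. A Gaussian polynomial of degree at most $N$ and variance $s^2$ has expected gain at most $Cs\sqrt{\log(N+2)}$ [5].

### 5.1. Proof of Theorem 2.1

We may assume $C_rQ_r<1/2$. Write $X(\Omega)=1-(G\Delta)(e^{j\Omega})$ and $s(\Omega)=|G(e^{j\Omega})|\sigma(\Omega)$. Both are continuous. Fix $\eta\in(0,1)$. Choose a finite frequency grid such that, with probability at least $1-\eta$, $X$ oscillates by at most $\eta$ between any two adjacent grid points. The values $X_t$ at grid points $t$ are affine functions of one standard Gaussian vector $w$.

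*Selecting a frequency.* For complex numbers $u=(u_t)$ define
$$
Z_t=\log(1/\eta)-\langle u_t,X_t\rangle+\eta\sqrt{1+|u_t|^2},\qquad
\Phi(u)=\mathbb E\log\Big(1+\sum_te^{Z_t}\Big).
$$
The function $\Phi$ is continuously differentiable and nonnegative, so we may fix $u$ with $\sum_t|\nabla_{u_t}\Phi|\le\eta^2$. Draw a random index $\tau$ according to
$$
\mathbb P(\tau=t\mid w)=\frac{e^{Z_t}}{1+\sum_{t'}e^{Z_{t'}}}, \tag{2}
$$
and set $\tau=\varnothing$ with the remaining probability. With $p_t=\mathbb P(\tau=t)$ and $\bar X_t=\mathbb E[X_t\mid\tau=t]$, differentiation gives
$$
\nabla_{u_t}\Phi=p_t\Big(\frac{\eta u_t}{\sqrt{1+|u_t|^2}}-\bar X_t\Big).
$$
Hence the indices with $|\bar X_t|>2\eta$ have total probability at most $\eta$.

*The selected frequency is a near miss.* The function (2) is log-concave in $w$. By (F1),
$$
\mathbb E\big[|X_t-\bar X_t|^2\,\big|\,\tau=t\big]\le s(t)^2 .
$$
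We claim that
$$
\mathbb P\big(|X_t-\bar X_t|\le rs(t)\,\big|\,\tau=t\big)\ge1/C_r. \tag{3}
$$
This is trivial if $s(t)=0$, and for $r\ge\sqrt2$ it is Chebyshev's inequality. For $r<\sqrt2$, let $g$ be the conditional density of $X_t-\bar X_t$ on its supporting subspace, of dimension at most two. With $\lambda=r/\sqrt2$, (F1) and (F2) give
$$
g(\lambda x)\ge g(x)^\lambda g(0)^{1-\lambda}\ge e^{-2}g(x).
$$
Integrating over $|x|\le\sqrt2s(t)$ bounds the probability in (3) below by $\lambda^2e^{-2}/2\ge r^2/30$.

Let $Q_{r,\eta}$ be the probability that $|X|\le rs+2\eta$ at some frequency. Summing (3) over the indices with $|\bar X_t|\le2\eta$ yields
$$
\mathbb P(\tau\ne\varnothing)\le C_rQ_{r,\eta}+\eta .
$$
By compactness, $Q_{r,\eta}\downarrow Q_r$ as $\eta\downarrow0$.

*Building the multiplier.* Let $F$ be the event that $\langle u_t,X_t\rangle\le\eta|u_t|$ for some $t$. On $F$, some $e^{Z_t}\ge1/\eta$, so
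$$
(1-\eta)\mathbb P(F)\le\mathbb P(\tau\ne\varnothing).
$$
Interpolate the $u_t$ linearly around the circle. Outside $F$ and the exceptional event for the oscillation, $\langle u(\Omega),X(\Omega)\rangle>0$ for all $\Omega$. Since $X(-\Omega)=X(\Omega)^*$, this remains true after replacing $u(\Omega)$ by the conjugate-symmetric function $u(\Omega)+u(-\Omega)^*$.

Now fix $\epsilon\in(C_rQ_r,1/2)$. For small $\eta$, we have $\min_\Omega\langle u,X\rangle>0$ with probability greater than $1-\epsilon$. For $\beta>0$ set
$$
\Pi=\begin{bmatrix}\operatorname{Re}u-\beta&-u^*G/2\\-uG^*/2&-\beta\end{bmatrix}.
$$
Its quadratic form equals $-\beta(1+|G|^2)$ at $(G,1)$, and $\langle u,X\rangle-\beta(1+|\Delta|^2)$ at $(1,\Delta)$. For small $\beta$, the process $\Delta$ therefore satisfies the constraint with probability greater than $1-\epsilon>1/2$.

The process $2m-\Delta$ has the same law, so with positive probability both satisfy the constraint. By convexity, $m$ satisfies it too. Thus $\Pi$ is a certificate with risk below $\epsilon$. ∎

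### 5.2. Two steering lemmas

Fix $\delta\in(0,1/2)$; constants may now depend on $\delta$. A Fejér mean of $\operatorname{sgn}\cos x$ gives a real trigonometric polynomial
$$
S(x)=\sum_hc_he^{jhx},\qquad |S|\le1,\qquad \tfrac2\pi(1-\delta)\le c_1\le1 .
$$
This is the source of the constant $\pi/2$. Fix also an angle $\alpha$. A polynomial $U$ is *$\eta$-clean at $z$* if
$$
|U(e^{j\alpha}z)|\le3,\qquad \sum_{h\ne1}|c_h|\,|U(e^{jh\alpha}z)|\le\eta .
$$
The first lemma says that if one copy of a polynomial is large enough to reach a target, then another copy nearly attains some target.

**Lemma 5.1.** Let $W,U$ be independent copies of a Gaussian polynomial of variance at most $s^2$. Let $2s\le\eta\le1$, and let $A\subset\overline{\mathbb D}\times\mathbb C$ be compact. Outside an event of probability at most $C\eta^{-2}e^{-\eta^2/2s^2}$, the following holds. If some $(z,y)\in A$ has $U$ $\eta$-clean at $z$ and $|y|\le c_1|U(e^{j\alpha}z)|$, then some $(z',y')\in A$ has $|W(z')-y'|\le5\eta$.

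*Proof.* Assume $A$ is nonempty. The function $F(W)=\min_A|W(z)-y|$ is $s$-Lipschitz in the Gaussian coordinates. If its median is at most $4\eta$, then (F3) shows that the conclusion holds with the required probability.

Otherwise $\mathbb P(F\le3\eta)\le e^{-\eta^2/2s^2}$, and we show that the hypothesis is unlikely. Take an $\eta/3$-net of $\overline{\mathbb D}$ with at most $C\eta^{-2}$ points. Under the hypothesis, some net point $\lambda e^{j\phi}$ and some $(z,y)\in A$ satisfy
$$
U\text{ is $\eta$-clean at }z,\qquad |\lambda e^{j\phi}c_1U(e^{j\alpha}z)-y|\le\eta. \tag{4}
$$
Fix the net point and write $U=\sum a_nw_nz^n$. With $\lambda_n=\lambda S(n\alpha+\phi)\in[-1,1]$ and fresh variables $w_n'$, the polynomial
$$
\widetilde W(z)=\sum_na_n\Big(\lambda_nw_n+\sqrt{1-\lambda_n^2}\,w_n'\Big)z^n
$$
has the law of $W$. Its first part equals $\lambda\sum_hc_he^{jh\phi}U(e^{jh\alpha}z)$, which is within $2\eta$ of $y$ under (4). Given $U$, its second part has modulus at most $\eta$ at that $z$ with probability at least $1/2$. Hence (4) has probability at most $2\mathbb P(F\le3\eta)$. Sum over the net. ∎

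Iteration gives much finer accuracy. For large $\Lambda$, put $\eta=\Lambda^{-1/4}$ and $T=\lceil\Lambda^{1/10}\rceil$. Call polynomials $U_0,\dots,U_T$ *usable at $z$* if each is $\eta$-clean at $z$ and has $|U_i(e^{j\alpha}z)|\ge\Lambda^{-1/10}$. Their *reach* is
$$
\rho(z)=(1-\delta)c_1|U_0(e^{j\alpha}z)| .
$$

**Lemma 5.2.** Let $W,U_0,\dots,U_T$ be independent copies of a Gaussian polynomial of variance at most $C_0/\Lambda$, where $\Lambda\ge\Lambda_0(\delta,C_0)$. Let $A\subset\overline{\mathbb D}\times\mathbb C$ be compact. Outside an event of probability at most $1/\Lambda$, the following holds. If the $U_i$ are usable at $z$ and $|y|\le\rho(z)$ for some $(z,y)\in A$, then $|W(z')-y'|\le2^{-T}$ for some $(z',y')\in A$.

*Proof.* Write $W=\sum_{i=0}^T\theta_iW_i$ with independent copies $W_i$, where $\theta_i=\delta2^{-i}$ for $i\ge1$ and $\sum\theta_i^2=1$. Then $\theta_0\ge1-\delta$. Let $A_i$ consist of the pairs
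$$
\Big(z,\ \theta_i^{-1}\big(y-\textstyle\sum_{i'<i}\theta_{i'}W_{i'}(z)\big)\Big),
$$
where $(z,y)\in A$ and all $U_{i'}$ with $i'>i$ meet the usability conditions at $z$. This compact set is independent of $(W_i,U_i)$, so Lemma 5.1 applies conditionally. The exceptional events have total probability at most $C(T+1)\Lambda^{1/2}e^{-c\sqrt\Lambda}\le1/\Lambda$.

The hypothesis of Lemma 5.1 holds for $i=0$. Its conclusion at stage $i$ gives a pair in $A$ with residual at most $5\eta\theta_i$, at which the later $U_{i'}$ are usable. Since
$$
5\eta\theta_i/\theta_{i+1}\le10\eta/\delta\le c_1\Lambda^{-1/10},
$$
the hypothesis holds at stage $i+1$. The last residual is at most $5\eta\theta_T\le2^{-T}$. ∎

### 5.3. Proof of Theorem 3.1

We will find a point where the return difference is extremely small but the uncertainty is not locally constant. Harnack's inequality will then force a zero.

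**Step 0: Reductions.** Suppose the theorem fails. Then there is a sequence of models satisfying the gain condition, with $\mu/\sigma\to\infty$, that are zero-free with probability at least $\delta_0$. Limits below are along this sequence, and constants may also depend on the original plant.

Dilate the argument of both $G$ and $\Delta$ by factors below one that tend to one sufficiently fast, and then rescale. We obtain series $f$ of the form (1), analytic beyond $\overline{\mathbb D}$, with
$$
\mathbb E\|f\|_\infty=1,\qquad\sigma\to0,\qquad\|G\|_\infty=1,\qquad\|G'\|_\infty\le C,\qquad\textstyle\int\log|G|\ge-C .
$$
For a fixed small $\delta$ and numbers $0<b\le\frac2\pi(1-\delta)^8$, the function $X=b-Gf$ is zero-free on $\overline{\mathbb D}$ with probability at least $\delta_0$. We show that this probability tends to zero.

Suppose first that $\max(b,a_0)\le\sigma^{3/2}$ along a subsequence. A zero-free $X$ satisfies $\log|X(0)|=\int\log|X|$, which implies
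$$
\tfrac12\log(1/\sigma)\le C+\log(1+|w_0|)+\int\log^+\frac{\sigma|G|}{|X|}.
$$
The right side has bounded expectation by (F4), so this event has probability $o(1)$. We may therefore assume $\max(b,a_0)>\sigma^{3/2}$.

**Step 1: Blocks.** Choose $n_0$ so that the terms of $f$ with $1\le n\le n_0$ have expected gain at least $1-\delta$. For $v\in[0,1)$ and integers $p\ge0$, define *bands*
$$
B_p=\{n\le n_0:\ M_p\le n\le2^{1-\delta}M_p\},\qquad M_p=2^{p-v}.
$$
Each such $n$ lies in a band for a fraction $1-\delta$ of the values of $v$. By convexity of the norm, we can fix $v$ so that the terms lying in bands have expected gain at least $(1-\delta)^2$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[1,2^{1-\delta}]$ and is supported in $(2^{-\delta},2)$. Then $\psi(n/M_p)$ equals $1$ on $B_p$ and $0$ on every other band. Write $\psi(\xi)=\int_{\mathbb R}\check\psi(x)e^{j\xi x}dx$.

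Let $s_p^2=\sum_{B_p}a_n^2$. We need the Paley–Zygmund estimate
$$
\sum_ps_p\le C. \tag{5}
$$
To prove it, let $Y_p(t)=\sum_{B_p}a_nw_n\cos nt$. Apply the Fourier multiplier $c\,\psi(|n|/M_p)$ to $\operatorname{sgn}Y_p$, where $c=1/(2\|\check\psi\|_1)$. The result is a real function $\varphi_p$ with
$$
|\varphi_p|\le1,\qquad\mathbb E\varphi_p(t)=0,\qquad\textstyle\int Y_p\varphi_p=c\int|Y_p| .
$$
Restrict $p$ to one residue class modulo $3$. The spectral gaps make $\prod(1+\varphi_p)$ a probability density on the circle. By (F5) and independence,
$$
1\ge\mathbb E\int\Big(\sum Y_p\Big)\prod(1+\varphi_p)=c\sum\mathbb E\int|Y_p|\ge c'\sum s_p .
$$
The last step holds because the variance of $Y_p(t)$ is at most $s_p^2$ and has average $s_p^2/2$. Adding the three residue classes proves (5).

For each power of two $\Lambda$, collect into a *class* the consecutive bands with
$$
\frac1{2\Lambda}<\max_{p'\ge p}s_{p'}\le\frac1\Lambda .
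$$
Split each nonempty class into its last band, the *top*, and its remaining bands, the *body*. The top has $s_p>1/(2\Lambda)$. By (5), the whole class has variance at most $C/\Lambda$.

List the corresponding parts of $f$ as *blocks* $f_1,f_2,\dots$, in increasing order of frequency. For block $k$, let $\Lambda_k$ be the parameter of its class, and let $N_k$ be the number $M_p$ for the top of that class. The $\Lambda_k$ are nondecreasing, exceed $1/(2\sigma)$, and take each value at most twice. Consequently
$$
\sum_k\Lambda_k^{-a}=o(1)\quad\text{for every fixed }a>0. \tag{6}
$$
Define
$$
R_k=\Lambda_k^{1/50},\qquad T_k=\lceil R_k^5\rceil,\qquad r_k=1-\frac1{N_kR_k},\qquad\nu_k=\Lambda_k^{-2},
$$
and let $\Psi_k$ multiply the $n$th Taylor coefficient by $\psi(n/N_k)$.

Take copies $U_{k,0},\dots,U_{k,T_k}$ of each $f_k$ and a uniform angle $\alpha$, all independent of one another and of $f$. These define usability of block $k$ and its reach $\rho_k(z)$, as in Section 5.2.

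**Step 2: Plans.** A *plan* is a point $z$ together with a nonempty set $\mathcal K$ of blocks satisfying the following conditions, where $q=\max\mathcal K$.

- **(P1)** $|z|=r_q$, $|G(z)|\ge1-\delta$, and $N_q\ge\Lambda_q^3$.
- **(P2)** Every block in $\mathcal K$ is usable at $z$, and $\sum_{l\in\mathcal K,\,l>k}\rho_l(z)\ge10\nu_k$ for each $k\in\mathcal K\setminus\{q\}$.
- **(P3)** The number $d=b/G(z)-f(z)+\sum_{l\in\mathcal K}f_l(z)$ satisfies $|d|\le(1-\delta)\sum_{l\in\mathcal K}\rho_l(z)$.
- **(P4)** If $q$ is a body, then $|\Psi_qf(z)|\ge\nu_q$. If $q$ is a top and $\mathcal K=\{q\}$, then $|b/G(z)-f(z)+\Psi_qf(z)|\ge\nu_q$.

A point $z$ is *terminal* if, for some $q$, it satisfies (P1) and
$$
|f(z)-b/G(z)|\le2^{-T_q},\qquad|\Psi_qf(z)|\ge\nu_q/2. \tag{7}
$$

**Step 3: Finding a plan.** Put $\gamma_{k,0}=\sqrt{1-\delta^2}$ and $\gamma_{k,i}=\delta/\sqrt{T_k}$ for $i\ge1$. The polynomials $V_k=\sum_i\gamma_{k,i}U_{k,i}$ form an independent copy of the blocks. Let $t$ maximize $|\sum_kV_k(e^{jt})|$, and set $x_k=|V_k(e^{jt})|$. Call $k$ *large* if $x_k\ge\Lambda_k^{-1/100}$.

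By (F3), (F5), and (6), with probability $1-o(1)$,
$$
\|V_k\|_\infty\le2\ \text{ for all }k,\qquad\sum_{k\text{ large}}x_k\ge(1-\delta)^2-o(1).
$$
A block with $N_k<\Lambda_k^3$ is large with probability $O(\Lambda_k^{-2/5})$, by (F5) and Markov's inequality. So we may also assume that every large block has $N_k\ge\Lambda_k^3$.

Choose a large $q$ maximizing $\Lambda_q^{-1}+\sum_{l\le q,\ l\text{ large}}x_l$, and let $\mathcal K$ consist of the large blocks up to $q$. Comparison with the last large block gives the first inequality below. Comparison with $k$, together with $x_q\ge\Lambda_q^{-1}$, gives the second:
$$
\sum_{l\in\mathcal K}x_l\ge(1-\delta)^2-o(1),\qquad
\sum_{l\in\mathcal K,\,l>k}x_l\ge\frac1{2\Lambda_k}\quad(k\in\mathcal K\setminus\{q\}). \tag{8}
$$

Set $\zeta=r_qe^{jt}$ and $z=e^{-j\alpha}\zeta$. For $k\in\mathcal K$, the degree of $V_k$ is at most $2N_q$, so Bernstein's inequality gives
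$$
|V_k(\zeta)-V_k(e^{jt})|\le4/R_q=o(x_k).
$$
The polynomial $U_{k,i}-\gamma_{k,i}V_k$ is independent of all the $V_l$, and hence of $\zeta$. Also, for $h\ne1$, the point $e^{jh\alpha}z$ is uniform on its circle given all the copies. By Chebyshev's inequality, each of the bounds
$$
|U_{k,i}(\zeta)-\gamma_{k,i}V_k(\zeta)|\le\Lambda_k^{-1/4},\qquad
\sum_{h\ne1}|c_h|\,|U_{k,i}(e^{jh\alpha}z)|\le\Lambda_k^{-1/4}
$$
fails with probability $O(\Lambda_k^{-1/2})$. By (6), they hold for all $k$ and $i\le T_k$ with probability $1-o(1)$.

Since $\gamma_{k,i}x_k\ge c\Lambda_k^{-3/50}$, every $k\in\mathcal K$ is then usable at $z$, and
$$
\rho_k(z)\ge\big(\tfrac2\pi(1-\delta)^3-o(1)\big)x_k. \tag{9}
$$
Together with (8), this proves (P2).

Let $I$ be the event that $|G(e^{j(t-\alpha)})|\ge1-\delta/2$. It is independent of $f$, and its probability is bounded below because $\|G'\|_\infty\le C$. On $I$, (P1) holds.

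The pair $(z,\mathcal K)$ is independent of $f$, so $f(z)-\sum_{\mathcal K}f_l(z)$ is conditionally centered with variance at most $\sigma^2$. Thus on $I$, apart from probability $o(1)$, we have $|d|\le\frac2\pi(1-\delta)^7+o(1)$. By (8) and (9), the right side of (P3) is at least $\frac2\pi(1-\delta)^6-o(1)$, so (P3) holds.

Finally, apply (F4) conditionally to (P4). If $q$ is a body, the relevant second moment is at least $r_q^{4N_q}/(4\Lambda_q^2)\ge c\Lambda_q^{-2}$. If $q$ is a top, it is at least $b^2+a_0^2>\sigma^3$, whereas $\nu_q\le4\sigma^2$. In both cases (P4) fails with probability $o(1)$. Hence a plan exists on $I$, outside an event of probability $o(1)$.

**Step 4: Executing a plan.** Fix a block $k$. For a point $z$ and a set $\mathcal K$ with $k=\min\mathcal K<q=\max\mathcal K$, write
$$
\Sigma=(1-\delta)\sum_{l\in\mathcal K,\,l>k}\rho_l(z),\qquad
y_*=b/G(z)-(f-f_k)(z)+\Psi_qf(z).
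$$
Let $A_k$ be the set of pairs $(z,y)$ with $|y|\le3$ for which some $\mathcal K$ with minimum $k$ satisfies (P1), (P4), and (P2) apart from usability of $k$, together with
$$
\begin{cases}
y=d,&k=q,\\
|d-y|\le\Sigma-\nu_k\ \text{ and }\ |y-y_*|\ge2\nu_k,&k<q.
\end{cases} \tag{10}
$$
This set is compact and does not involve the copies $U_{k,i}$. It does not involve $f_k$ either: that block cancels from $d$, and $\Psi_qf_k=0$ unless $k=q$ is a top, in which case $\Psi_qf_k=f_k$ cancels in (P4).

We may therefore apply Lemma 5.2 to $f_k$ and $A_k$, conditionally on everything else. By (6), its implication holds for all $k$ simultaneously with probability $1-o(1)$. Work on this event.

Suppose a plan has minimum $k$. We check the hypothesis of the lemma. If $k=q$, take $y=d$. If $k<q$, then $\Sigma\ge5\nu_k$, and (P3) provides a point $y_0$ on the segment $[0,d]$ with
$$
|d-y_0|\le\Sigma-3\nu_k,\qquad|y_0|\le(1-\delta)\rho_k(z)+3\nu_k .
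$$
One of the two points $y=y_0\pm2\nu_k$ satisfies (10). It has $|y|\le\rho_k(z)$, because usability gives $5\nu_k\le\delta\rho_k(z)$.

The lemma now supplies $(z',y')\in A_k$, with its own set $\mathcal K'$, such that
$$
|f_k(z')-y'|\le2^{-T_k}\le\nu_k/2 .
$$
If $\mathcal K'=\{k\}$, then (10) and (P4) show that $z'$ is terminal. Otherwise $(z',\mathcal K'\setminus\{k\})$ is a plan. Indeed, the first inequality in (10) gives (P3), the second gives the top case of (P4) because the $\nu_l$ are nonincreasing, and the other conditions are inherited.

Each such step increases the minimum of the plan. There are finitely many blocks, so a terminal point exists.

**Step 5: A terminal point forces a zero.** By (F3), we may assume $\|f\|_\infty\le2$. Let $z$ be terminal, drop the subscript $q$, and suppose $X$ is zero-free. Then $H=\log(3/|X|)$ is nonnegative and harmonic, and $H(z)\ge R^5\log2$ by (7).

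For real $|x|\le R$, the pseudohyperbolic distance $\varrho$ between $z$ and $z_x=ze^{jx/N}$ satisfies
$$
1-\varrho^2=\frac{(1-r^2)^2}{|1-r^2e^{jx/N}|^2}\ge\frac1{(1+R^2)^2}.
$$
Harnack's inequality gives $H(z_x)\ge\frac14(1-\varrho^2)H(z)\ge cR$. Since $|G(z)|\ge1/2$ and $\|G'\|_\infty\le C$, it follows that
$$
|f(z_x)-f(z)|\le C\big(e^{-cR}+R/N\big)\qquad(|x|\le R).
$$
Now $\Psi f(z)=\int_{\mathbb R}\check\psi(x)\big(f(z_x)-f(z)\big)dx$, because $\psi(0)=0$. The rapid decay of $\check\psi$ and the bound $N\ge\Lambda^3$ give
$$
|\Psi f(z)|\le C\big(e^{-cR}+R/N+R^{-200}\big)=o(\Lambda^{-2}),
$$
which contradicts (7).

We have shown that $\mathbb P(I\cap\{X\text{ is zero-free}\})\to0$. The event $I$ is independent of $f$ and has probability bounded below. Hence $\mathbb P(X\text{ is zero-free})\to0$, contradicting Step 0. ∎
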